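\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bj}{{\boldsymbol j}}
\newcommand{\bB}{{\boldsymbol B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\qoi}{QoI}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

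\title{Learning to Integrate at the Sparse Grid Rate\\ in Unknown Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the sparse grid rate for mixed smoothness can be attained, up to an arbitrarily small loss in the exponent, without knowing the coordinates in which the integrand is smooth. Suppose that a function on $[0,1]^d$, $d\ge2$, lies in the unit ball of $C^k_{\mix}$ after composition with an unknown diffeomorphism of the cube that obeys given derivative bounds. If the diffeomorphism is $C^\infty$, then with high probability the values at $m$ independent Chebyshev-distributed points determine the function uniformly up to $\mathcal O(m^{-k+\varepsilon})$. For a class of transports of finite regularity $s\ge2$ we find the optimal exponents of deterministic nonadaptive methods. They are $\min\{\frac sd,\frac{ks+d-1}{s+d-1}\}$ for integration and $\min\{\frac sd,\frac{ks}{s+d-1}\}$ for uniform recovery. The method is a nonlinear fit. In contrast, once the derivative bounds are large enough, every deterministic linear rule has worst-case error at least $c\,m^{-k/d-1/2}$. If the unknown smooth diffeomorphism also pushes the uniform distribution to the target measure, then a transport learned from function values and $n$ target samples gives the Clenshaw--Curtis sparse grid rule the error $\mathcal O(m^{-k+\varepsilon}+n^{-1/2})$ with high probability. All bounds count function values and samples, not arithmetic operations.
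\end{abstract}

\section{Introduction}

Computing the expected value of an expensive simulation is a central task of uncertainty quantification, and its cost is measured by the number $m$ of simulation runs. Sparse grids \cite{Smolyak,NR,BG} integrate a quantity of interest $\qoi$ with bounded mixed derivatives of order $k$ at the rate $m^{-k}$, up to logarithms. Isotropic smoothness of order $k$ gives only $m^{-k/d}$ in dimension $d$. The gain has a well-known price. Mixed smoothness refers to one coordinate system, and the user has to know which one.

This restriction becomes critical in the \emph{learning to integrate} (LtI) method of Ernst, Gottschalk, Kowalewitz and Kr\"uger \cite{EGKK}. There a generative model $\Phi$, trained on samples of a target measure $\mu$, transports the nodes of a sparse grid, so that the rule is applied to $\qoi\circ\Phi$. Gottschalk, Partow and Riedlinger \cite{GPR} proved consistency of LtI on the cube. They also showed that a $C^1$-diffeomorphism preserves $C^k_{\mix}$ only if it is diagonal up to a permutation of coordinates. For general transports their analysis therefore falls back to the isotropic rate.

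Their rigidity theorem says that essentially different coordinate systems have different spaces of mixed smoothness. It leaves open whether a change of coordinates destroys the low complexity of a function or only hides it. The question arises naturally in LtI. If the input of a simulation is generated from independent latent factors, and the output has mixed smoothness in those factors, then a good transport exists. However, samples of $\mu$ do not identify it \cite{HP}.

The present paper shows that the low complexity is only hidden, and that function values suffice to exploit it. We assume that $\qoi\circ\Phi$ lies in the unit ball of $C^k_{\mix}$ for some unknown diffeomorphism $\Phi$ of $[0,1]^d$, taken from a bounded class of regularity $s\ge2$ (Definition~\ref{def:class}). We evaluate $\qoi$ at $m$ independent Chebyshev-distributed points and fit any function of the same form. With high probability, the error is $\mathcal O(m^{-\gamma_\infty+\varepsilon})$ in the uniform norm and $\mathcal O(m^{-\gamma_1+\varepsilon})$ in $L^1$, for every fixed $\varepsilon>0$, where
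\begin{equation}\label{eq:gamma}
\gamma_\infty:=\min\Big\{\frac sd,\ \frac{ks}{s+d-1}\Big\},\qquad
\gamma_1:=\min\Big\{\frac sd,\ \frac{ks+d-1}{s+d-1}\Big\}
\end{equation}
(Theorem~\ref{thm:main}). Both exponents tend to $k$ as $s\to\infty$. For smooth transports, ignorance of the coordinates thus costs nothing in the exponent. For finite $s$, no deterministic nonadaptive method has a better exponent than $\gamma_\infty$ for recovery or $\gamma_1$ for integration (Theorem~\ref{thm:lower}). The upper bounds also hold for sums of a fixed number of such functions, each with its own coordinates. With at least two summands, the exponents are optimal among all deterministic methods.

Nonlinearity is essential. If the derivative bound on $\Phi$ is large enough, no deterministic linear rule has an exponent above $k/d+1/2$. No LtI rule trained on samples of $\mu$ alone has a mean error exponent above $k/d+1$, even for uniform $\mu$ (Theorem~\ref{thm:linear}). For example, for $d=10$, $k=4$ and $s=40$, the isotropic exponent is $0.4$, deterministic linear rules cannot exceed $0.9$, and $\gamma_1\approx3.45$. The obstruction disappears when training may use values of $\qoi$. If $\Phi$ also pushes the uniform distribution to $\mu$, we obtain from $n$ samples of $\mu$ a transport for which the usual LtI formula has error $\mathcal O(m^{-\gamma_\infty+\varepsilon}+n^{-1/2})$ with high probability (Theorem~\ref{thm:lti}). The constants depend on $d$ and $\varepsilon$ and are very large. As with the likelihood maximization in \cite{GPR}, we do not claim that the fit can be computed efficiently.

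The main difficulty is to compare two candidates that are smooth in different curvilinear coordinates. Each frequency block of a candidate is almost annihilated by finite differences along its own coordinates, but differences in two coordinate systems do not commute. We use that short translations generate an approximately nilpotent group, in whose group ring the difference operators have a common multiple of a special form. This expresses the value at any point through averages over curved boxes, and a sparsification argument then shows that random points detect every discrepancy. The construction of the common multiple is modeled on PET induction from ergodic theory \cite{Bergelson,Leibman}, and its use on self-correction in computer science \cite{BLR}. The sparsification is a form of Maurey's empirical method, as used for restricted isometries in \cite{Bourgain,HR}.

Earlier work has treated other kinds of unknown structure. Bohn, Griebel and Oettershagen \cite{BGO} optimize a rotation before applying a sparse grid and demonstrate the benefit numerically. Universal discretization and recovery \cite{Temlyakov,AG} adapt to unknown anisotropy along known axes. Recovery from exact values has been studied for ridge functions \cite{CDDKP,MUV}, and composite models with noisy data in $L^2$ \cite{BB}. Closest to our exponents is the work of Juditsky, Lepski and Tsybakov \cite{JLT} on compositions with a \emph{univariate} outer function in Gaussian white noise. Their lower bound contains the quantity $1+(d-1)/s$ and the same phase boundary as $\gamma_\infty$. They attain it when both smoothness indices are at most two, using commuting families of kernels. We know of no earlier recovery or quadrature bound with a dimension-free exponent for mixed smoothness in unknown curvilinear coordinates.

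Section~\ref{sec:setting} defines the function class. Section~\ref{sec:self} proves the self-correction property, and Section~\ref{sec:recovery} derives the recovery bounds. Section~\ref{sec:lti} applies them to LtI. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:outlook} lists open questions. Appendix~\ref{app:lift} supplies the reduction from the cube to the torus.

\section{Learning to Integrate in Unknown Coordinates}\label{sec:setting}

\subsection{Sparse Grid Quadrature}

Throughout, $d\ge2$, $k\ge1$ and $s\ge2$ are integers, $\Omega:=[0,1]^d$, and $\nu$ is the uniform distribution on $\Omega$. We write $\|\cdot\|$ for the supremum norm and $|E|$ for Lebesgue measure. The space $C^k_{\mix}$ consists of the functions with continuous derivatives $\partial^\beta g$ for $\max_i\beta_i\le k$. Its norm is the largest $\|\partial^\beta g\|$.

The Clenshaw--Curtis sparse grid rule $(\xi_j,w_j)_{j=1}^m$ for $\nu$, with $m\ge2$ nodes, satisfies
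\begin{equation}\label{eq:sg}
\Big|\int g\dd\nu-\sum_jw_jg(\xi_j)\Big|\le Cm^{-k}(\log m)^{(d-1)(k+1)}\|g\|_{C^k_{\mix}},
\qquad \sum_j|w_j|\le C(\log m)^{d-1};
\end{equation}
see \cite{NR} and \cite[Sections 3 and 6]{GPR}. Given a learned map $\hat\Phi\colon\Omega\to\Omega$, LtI estimates $\int\qoi\dd\mu$ by $\sum_jw_j\qoi(\hat\Phi(\xi_j))$.

\subsection{Transports and Quantities of Interest}

Let $\chi_d(x):=(x_i(1-x_i))_{i=1}^d$, and let $\odot$ denote the coordinatewise product.

\begin{definition}\label{def:class}
For $M\ge2$, let $\cD_s(M)$ be the set of bijections $\Phi$ of $\Omega$ that map every face onto itself and satisfy
\[
\Phi=\id+\chi_d\odot v,\qquad \|v\|_{C^s}\le M,\qquad \Lip(\Phi^{-1})\le M.
\]
For an integer $R\ge1$, set
\[
\cQ:=\Big\{\sum_{r=1}^Rg_r\circ\Phi_r^{-1}\ :\ \|g_r\|_{C^k_{\mix}}\le1,\ \Phi_r\in\cD_s(M)\Big\}.
\]
\end{definition}

The main case is $R=1$. Every face-preserving $C^{s+1}$-diffeomorphism belongs to some $\cD_s(M)$, because $\Phi_i(x)-x_i$ vanishes for $x_i\in\{0,1\}$. This covers the neuralODE flows of \cite{GPR} with $C^{s+1}$ vector fields. An arbitrary diffeomorphism of the cube becomes face-preserving after composition with a symmetry of the cube, which does not change the mixed norm. Thus every $C^\infty$-diffeomorphism is covered for every $s$, with $M$ depending on $s$.

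The \emph{Chebyshev measure} on $\Omega$ is the image of Lebesgue measure on $\T^d:=\R^d/\Z^d$ under
\[
\mathsf c(z):=(\sin^2\pi z_i)_{i=1}^d.
\]
Its density $\prod_i\pi^{-1}(x_i(1-x_i))^{-1/2}$ is at least $(2/\pi)^d$.

\section{Self-Correction of Transported Mixed Regularity}\label{sec:self}

Fix an integer $J>3d+4$ and put
\[
b:=m^{1/J},\qquad N:=mb^{-4}.
\]
Constants $c,C$ may depend on $d,k,s,M,R,J$ and on the fixed parameters of each statement, but not on $m$ or on the individual functions and maps. All statements in this section and the next are meant for $m$ large enough in terms of the same quantities.

\subsection{Periodization and Frequency Blocks}

Let $\cG(L)$ be the set of diffeomorphisms $\Psi$ of $\R^d$ such that $\Psi-\id$ is $\Z^d$-periodic, $\|\Psi-\id\|_{C^s}\le L$ and $\|(D\Psi)^{-1}\|\le L$. These maps act on $\T^d$. Inverses and compositions of two of them lie in $\cG(L')$, where $L'$ depends only on $L,d,s$.

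\begin{lemma}[Periodization; proof in Appendix~\ref{app:lift}]\label{lem:lift}
If $\|g\|_{C^k_{\mix}}\le1$ and $\Phi\in\cD_s(M)$, then $g\circ\Phi^{-1}\circ\mathsf c=\tilde g\circ\Psi$, where $\tilde g$ is periodic, $\|\tilde g\|_{C^k_{\mix}}\le C$ and $\Psi\in\cG(C)$.
\end{lemma}

We work on $\T^d$ from now on. A \emph{block} with index $\bj\in\mathbb N_0^d$ and constant $L$ is a real trigonometric polynomial $p$ of degree at most $b^{j_i+1}$ in the $i$th variable with $\|p\|\le Lb^{-kl}$. Here $l:=j_1+\dots+j_d$ is its \emph{level}. A \emph{piece} with constant $L$ is a function $p\circ\Psi$ with such a block $p$ and $\Psi\in\cG(L)$. The integer $T\in[0,kJ]$ will always specify the accuracy $b^{-T}$.

\begin{lemma}[Block decomposition]\label{lem:blocks}
For $f,f'\in\cQ$, the function $(f-f')\circ\mathsf c$ is within $Cb^{-T}$ of a sum of at most $C$ pieces with constant $C$ whose levels satisfy $kl<T$.
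\end{lemma}

\begin{proof}
Take an even real Schwartz function $\varphi$ on $\R$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $P_\lambda$ be convolution with $\lambda\varphi(\lambda\,\cdot)$. By Taylor's formula, $g-P_\lambda g$ is the convolution of $g^{(k)}$ with a kernel of $L^1$-norm at most $C\lambda^{-k}$.

Put $U_0:=P_b$ and $U_j:=P_{b^{j+1}}-P_{b^j}$ for $j\ge1$. For $\tilde g$ as in Lemma~\ref{lem:lift}, the function $(U_{j_1}\otimes\dots\otimes U_{j_d})\tilde g$ is then a block with index $\bj$ and constant $C$. These blocks sum to $\tilde g$, and those with $kl\ge T$ contribute at most $C\sum_{l\ge T/k}(l+1)^{d-1}b^{-kl}\le Cb^{-T}$.
\end{proof}

To a block $p$ with index $\bj$ and level $l<T/k$ we attach a length and a box,
\begin{equation}\label{eq:hB}
h:=b^{-(T-(k-1)l+1)/s}\le b^{-2/s},\qquad
B:=\prod_{i=1}^d\big[0,\ b^{-1}\min\{h,b^{-j_i-1}\}\big].
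\end{equation}
Let $\Delta_tp:=p-p(\cdot+t)$. Bernstein's inequality $\|\partial_ip\|\le2\pi b^{j_i+1}\|p\|$ gives
\begin{equation}\label{eq:bern}
\Lip(p)\le Cb,\qquad \Lip(p)\,h^s\le Cb^{-T},\qquad
\|\Delta_t^{kJ}p\|\le Cb^{-kJ}\le Cb^{-T}\quad(t\in B).
\end{equation}
Moreover,
\[
|B|^{-1}=b^d\prod_i\max\{h^{-1},b^{j_i+1}\}\le b^{2d}\max\{h^{-d},b^lh^{-(d-1)}\}.
\]
We call a level $l<T/k$ \emph{resolved at $T$} if
\begin{equation}\label{eq:res}
\max\{h^{-d},\,b^lh^{-(d-1)}\}\le b^{J-2d-4}.
\end{equation}
In that case $|B|\ge1/N$. A continuous function is \emph{$(T,L)$-resolved} if it is within $Lb^{-T}$ of a sum of at most $L$ pieces with constant $L$ whose levels are resolved at $T$.

\subsection{Translations in Several Coordinate Systems}

In this subsection and the next two, we fix pieces $p_r\circ\Psi_r$, $r=1,\dots,I$, with constant $L$ and a common level $l$ that is resolved at $T$. Here $I\le L$. The pieces share the length $h$. Their boxes are $B_r$, and $\bB:=B_1\times\dots\times B_I$.

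Fix a smooth compactly supported kernel with integral one whose moments of orders $1,\dots,s-1$ vanish. Convolving $\Psi_r$ with this kernel at scale $h$ gives maps $\Psi_r^h$ with
\begin{equation}\label{eq:moll}
\|\Psi_r^h-\Psi_r\|\le Ch^s,\qquad \|D\Psi_r^h-D\Psi_r\|\le Ch,\qquad
\|D^i\Psi_r^h\|\le C_ih^{-(i-s)_+}\quad(i\ge1).
\end{equation}
As $h$ is small, $\Psi_r^h\in\cG(C)$. Translation by $t\in\R^d$ in the $r$th coordinate system is the map
\[
\tau_{r,t}(x):=(\Psi_r^h)^{-1}\big(\Psi_r^h(x)+t\big).
\]

Let $\F$ be the free group on generators $a_1,\dots,a_I$, with lower central series $\Gamma_1=\F$, $\Gamma_{q+1}=[\F,\Gamma_q]$. For $w\in\F$ and $\bt=(t_1,\dots,t_I)$, let $w_\bt$ be the diffeomorphism obtained by substituting $\tau_{r,t_r}$ for $a_r$, with composition as the product. Let $e_r(w)$ be the sum of the exponents of $a_r$ in $w$.

\begin{lemma}[Words of translations]\label{lem:words}
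For fixed $w\in\F$ and all $\bt\in\bB$, $x\in\R^d$, the following hold.
\begin{enumerate}
\item[(a)] $w_\bt\in\cG(C)$ and $|w_\bt(x)-x|\le Ch/b$.
\item[(b)] The derivatives of $w_\bt(x)$ of order $i\ge1$ in $\bt$ are bounded by $C_ih^{1-i}$, and
\[
\partial_{t_r}w_\bt(x)=e_r(w)\,D\Psi_r^h(x)^{-1}+\mathcal O(1/b).
\]
\item[(c)] If $w\in\Gamma_q$, then $|w_\bt(x)-x|\le Cb^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\tau_{r,t}$ is the time-one flow of the field $(D\Psi_r^h)^{-1}t$, and its inverse is $\tau_{r,-t}$. By \eqref{eq:moll}, the derivatives of order $i$ of $(D\Psi_r^h)^{-1}$ are bounded by $C_ih^{-(i+1-s)_+}$. For $|t|\le Ch/b$ the field therefore has supremum norm at most $Ch/b$ and $C^s$-norm at most $C/b$. This proves (a).

Now rescale, $\bar w_\bt(x):=h^{-1}w_{h\bt}(hx)$. The rescaled generators are the time-one flows of $D\Psi_r^h(hx)^{-1}t_r$. All derivatives of this matrix in $x$ are bounded independently of $h$. Hence, for $|\bt|\le1$, all derivatives of $\bar w_\bt(x)-x$ in $(\bt,x)$ are bounded. At $\bt=0$ we have $\bar w_0=\id$ and $\partial_{t_r}\bar w_\bt(x)=e_r(w)D\Psi_r^h(hx)^{-1}$. Since $|\bt/h|\le C/b$ on $\bB$, this proves (b).

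For (c), let $O_q$ be the set of words with $\|\bar w_\bt-\id\|_{C^i}\le C_{w,i}|\bt|^q$ for all $i$ and $|\bt|\le1$. This is a subgroup, and $O_1=\F$. For $U=\id+\alpha$ and $V=\id+\beta$ with bounded derivatives,
\[
U\circ V-V\circ U=(\alpha\circ V-\alpha)-(\beta\circ U-\beta)
\]
has $C^i$-norm at most $C\|\alpha\|_{C^{i+1}}\|\beta\|_{C^{i+1}}$. Composing on the right with $U^{-1}\circ V^{-1}$ shows that $[O_1,O_q]\subset O_{q+1}$. Thus $\Gamma_q\subset O_q$.
\end{proof}

\subsection{A Common Multiple of Noncommuting Differences}

The next lemma is purely algebraic. What matters is that all factors come from conjugates of the given elements, and none from their inverses or commutators.

\begin{lemma}[Common multiples]\label{lem:pet}
Let $G$ be a nilpotent group, $S\subset G$ a finite set and $K\ge1$ an integer. There is a finite product $\sigma=\prod_i(1-c_i)^K$ in the group ring $\Z[G]$, with every $c_i$ conjugate to an element of $S$, such that $\sigma\in(1-a)^K\Z[G]$ for all $a\in S$.
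\end{lemma}

\begin{proof}
Say that $\sigma$ \emph{kills} $a$ if $\sigma\in(1-a)^K\Z[G]$. We use two observations. First, if $\sigma$ kills $a$, so does $\sigma\sigma'$. Second, if $\sigma'$ kills $w^{-1}aw$ for every $w$ in the support of $\sigma$, then $\sigma\sigma'$ kills $a$. Indeed, $w(1-w^{-1}aw)^K=(1-a)^Kw$.

Let $G=G_1\supset G_2\supset\cdots$ be the lower central series. We prove by downward induction on $q$ that the lemma holds whenever $S$ lies in one coset $\mathcal C$ of $G_q$, and that all $c_i$ can then be taken in $\mathcal C$. The case $q=1$ is the assertion. If $G_q$ is trivial, then $S$ has at most one element and the claim is clear.

Assume the claim for $q+1$, and let $S\subset\mathcal C$. We use a second induction, on the number of cosets of $G_{q+1}$ that meet $S$. For empty $S$ take the empty product. Otherwise let $S_1$ be the nonempty intersection of $S$ with one such coset. The claim for $q+1$ gives a product $\sigma$ that kills all elements of $S_1$. Every $w$ in the support of $\sigma$ is a product of elements of $\mathcal C$.

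Since $G_q$ is central modulo $G_{q+1}$, any two elements of $\mathcal C$ commute modulo $G_{q+1}$. Hence $w^{-1}aw\equiv a$ modulo $G_{q+1}$ for all $a\in S$ and all such $w$. The finite set
\[
S':=\{w^{-1}aw: a\in S\setminus S_1,\ w\in\operatorname{supp}\sigma\}
\]
therefore lies in $\mathcal C$ and meets fewer cosets of $G_{q+1}$ than $S$ does. The second induction gives a product $\sigma'$ that kills all elements of $S'$. By the two observations, $\sigma\sigma'$ kills all elements of $S$. Its factors have the required form.
\end{proof}

The ring $\Z[\F]$ acts on functions from the right, by linear extension of $u\cdot w:=u\circ w_\bt$. We write $u\cdot\sigma_\bt$ to display the parameter.

\begin{lemma}[Cancellation]\label{lem:cancel}
There is a finite sum $\sigma=1-\sum_i\pm w_i\in\Z[\F]$, depending only on $I,k,J$, with the following properties. Every $w_i$ has $e_r(w_i)\ne0$ for some $r$, and
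\[
\|(p_r\circ\Psi_r)\cdot\sigma_\bt\|\le Cb^{-T}\qquad(r=1,\dots,I,\ \bt\in\bB).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pet} in $G=\F/\Gamma_{kJ+1}$, with $K=kJ$ and $S$ the image of the set of generators. Lift each $c_i$ to a conjugate of a generator in $\F$, and let $\sigma$ be the resulting product in $\Z[\F]$. On expanding it, every term other than the initial $1$ is, up to sign, a nonempty product of conjugates of generators. Such a word has a positive exponent sum in some generator.

For each $r$ there is $\sigma_r\in\Z[\F]$ such that $\sigma-(1-a_r)^{kJ}\sigma_r$ vanishes in $\Z[G]$. This difference is therefore a finite integer combination of terms $(1-w')w$ with $w'\in\Gamma_{kJ+1}$ and $w\in\F$.

Put $u_r:=p_r\circ\Psi_r^h$. By \eqref{eq:bern} and \eqref{eq:moll}, $\|u_r-p_r\circ\Psi_r\|\le Cb^{-T}$ and $\Lip(u_r)\le Cb$. The action of $(1-a_r)^{kJ}$ turns $u_r$ into $(\Delta_{t_r}^{kJ}p_r)\circ\Psi_r^h$, which has norm at most $Cb^{-T}$. By Lemma~\ref{lem:words}(c), also $\|u_r-u_r\circ w'_\bt\|\le Cb^{-kJ}\le Cb^{-T}$. Further compositions do not increase the supremum norm, and the number of terms is fixed.
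\end{proof}

\subsection{Averages over Curved Boxes}

We now replace the averages of $u\circ w_\bt$ by operators built from a small family of sets that does not depend on the unknown coordinates. Consider all polynomial maps $P\colon\R^d\to\R^d$ of degree at most $J$ with coefficients in $b^{-J-1}\Z\cap[-2,2]$. Let $\cA$ consist of the images in $\T^d$ of the closed $1/m$-neighborhoods of the sets $P([0,1]^d)$. Then
\begin{equation}\label{eq:card}
\#\cA\le b^C.
\end{equation}

Call an operator $\mathsf Ku=\sum_{A\in\cA}\mathbf 1_A\int\kappa_Au$, with bounded measurable $\kappa_A$, \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_A\|\kappa_A\|_{L^1}\mathbf 1_A(x)\le1\quad\text{and}\quad\sum_A|\kappa_A(x)|\le N\qquad\text{for all }x\in\T^d.
\end{equation}
Let $\cR(u):=\{\mathsf Ku:\mathsf K\text{ admissible}\}$. This set is convex and symmetric, and $\cR(u+u')\subset\cR(u)+\cR(u')$. A change of variables gives $\cR(u\circ\Psi)\subset C\cR(u)$ for $\Psi\in\cG(L)$. By Lemma~\ref{lem:words}(a),
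\begin{equation}\label{eq:incl}
\cR(u\cdot\sigma_\bt)\subset C\cR(u)\qquad(\bt\in\bB).
\end{equation}
Distances below are taken in the supremum norm. The distance to a convex set is a convex function, so bounds on it are preserved under averaging.

\begin{lemma}[Averaging]\label{lem:avg}
Fix $w\in\F$ with $e_r(w)\ne0$ for some $r$. For every continuous $u$,
\[
\dist\Big(\frac1{|\bB|}\int_\bB u\circ w_\bt\dd\bt,\ C\cR(u)\Big)\le\frac Cb\|u\|.
\]
\end{lemma}

\begin{proof}
By convexity it suffices to fix all parameters except $t=t_r$ and to average over $B=B_r$. Write $W_x(t):=w_\bt(x)$ and $\vartheta:=|e_r(w)|^{-d}|\det D\Psi_r^h|$. By Lemma~\ref{lem:words}, the derivative of $W_x$ on $B$ is within $C/b$ of one invertible matrix with bounded inverse. Thus $W_x$ is bi-Lipschitz on $B$, and its image has small diameter. Also $|\det DW_x(t)|^{-1}=\vartheta(W_x(t))+\mathcal O(1/b)$. Therefore
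\begin{equation}\label{eq:cov}
\frac1{|B|}\int_Bu(W_x(t))\dd t=\frac1{|B|}\int_{W_x(B)}\vartheta(y)u(y)\dd y+\mathcal O(\|u\|/b).
\end{equation}

For $y\in[0,1)^d$, consider $t\mapsto w_\bt^{-1}(y)$ on $B$, and parametrize $B$ linearly by $[0,1]^d$. The sides of $B$ are at most $h/b$. By Lemma~\ref{lem:words}(b) for $w^{-1}$, the derivatives of order $i\ge1$ of the resulting map are at most $C_ib^{-i}$. Take its Taylor polynomial of degree $J$ at zero, and round the coefficients toward zero to multiples of $b^{-J-1}$. The total error is at most $Cb^{-J-1}\le1/m$. Let $A_y\in\cA$ be the set defined by this polynomial. It depends measurably on $y$.

On the torus, $y\in W_x(B)$ implies $x\in A_y$. Conversely, if $x\in A_y$, then $x$ is within $2/m$ of some $w_\bt^{-1}(y)$, so $y$ is within $C/m$ of $W_x(B)$. Hence $\{y:x\in A_y\}$ contains $W_x(B)$, and its remaining points are within $C/m$ of $W_x(\partial B)$.

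Every side of $B$ is at least $|B|\ge b^4/m$. So $\partial B$ can be covered by $C|B|m^db^{-4}$ balls of radius $1/m$, and those remaining points have measure at most $C|B|b^{-4}$. It follows that \eqref{eq:cov} equals
\[
\frac1{|B|}\int_{\T^d}\mathbf 1_{A_y}(x)\,\vartheta(y)u(y)\dd y+\mathcal O(\|u\|/b).
\]
The integral is $\mathsf Ku(x)$ with $\kappa_A(y):=|B|^{-1}\vartheta(y)\mathbf 1\{A_y=A\}$. The two sums in \eqref{eq:adm} are at most $C$ and $C/|B|\le CN$, respectively.
\end{proof}

\subsection{Self-Correction}

\begin{proposition}[Self-correction]\label{prop:self}
For every $L$ there is $C_0\ge1$ such that every $(T,L)$-resolved function $u$ satisfies
\[
\dist\big(u,C_0\cR(u)\big)\le C_0\big(b^{-T}+\|u\|/b\big).
\]
\end{proposition}

\begin{proof}
We use induction on the number of distinct levels among the pieces, for all $L$ at once. This number is at most $J$. If it is zero, then $\|u\|\le Lb^{-T}$ and we are done.

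Otherwise, apply Lemma~\ref{lem:cancel} to the pieces of one level, and put $u_\bt:=u\cdot\sigma_\bt$. These pieces contribute at most $Cb^{-T}$ to $u_\bt$. Each other piece $p\circ\Psi$ turns into a fixed number of functions $\pm p\circ(\Psi\circ w_\bt)$. By Lemma~\ref{lem:words}(a), these are pieces of the same level as $p$. Thus $u_\bt$ is $(T,L')$-resolved with fewer levels, where $L'$ does not depend on $m$ or $\bt$.

Since $\|u_\bt\|\le C\|u\|$, the induction hypothesis and \eqref{eq:incl} give
\[
\dist(u_\bt,C\cR(u))\le C(b^{-T}+\|u\|/b).
\]
Now average the identity $u=u_\bt+\sum_i\pm u\circ w_{i,\bt}$ over $\bt\in\bB$, and apply Lemma~\ref{lem:avg} to each $w_i$.
\end{proof}

\section{PAC Learnability of the Quantity of Interest}\label{sec:recovery}

\subsection{Random Points Detect Self-Correcting Functions}

Let $z_1,\dots,z_m$ be independent and uniformly distributed on $\T^d$.

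\begin{lemma}[Sampling]\label{lem:sampling}
For every $C_0\ge1$ there is $c_0>0$ such that the following holds with probability at least $1-e^{-b}$. Every continuous $u$ with $\dist(u,C_0\cR(u))<c_0\|u\|$ satisfies $\max_j|u(z_j)|\ge c_0\|u\|$.
\end{lemma}

\begin{proof}
Put $\lambda_i:=(8C_0)^{-i}$ and $c_0:=\lambda_{J+1}$.

\emph{Step 1: the good event.} Consider all sets
\begin{equation}\label{eq:S}
S=\Big\{\Big|b^{-1}\sum_{j=1}^q\pm\mathbf 1_{A_j}\Big|>\frac{\lambda_i}2\Big\}
\quad\text{with}\quad |S|\ge\frac{qb^2}{8C_0m},
\end{equation}
where $q\ge1$, $1\le i\le J$ and $A_1,\dots,A_q\in\cA$. By \eqref{eq:card}, the probability that one of them contains no sample point is at most
\[
J\sum_{q\ge1}(2\#\cA)^qe^{-qb^2/(8C_0)}\le e^{-b}.
\]
Assume from now on that each of them contains a sample point.

\emph{Step 2: choice of a level set.} Let $\|u\|=1$ and $\|u-C_0\mathsf Ku\|\le c_0$ with $\mathsf K$ admissible. Put $E_i:=\{|u|>\lambda_i\}$. Splitting $u$ according to $E_1$ and using \eqref{eq:adm} gives
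\[
1\le c_0+C_0\lambda_1+C_0N|E_1|.
\]
Hence $|E_1|\ge1/(2C_0N)\ge b^{-J}$. As $|E_{J+1}|\le1$, some $i\le J$ satisfies $|E_{i+1}|\le b|E_i|$.

Write $v:=C_0\mathsf K(u\mathbf 1_{E_{i+1}})=\sum_A\alpha_A\mathbf 1_A$. By \eqref{eq:adm},
\[
\|u-v\|\le c_0+C_0\lambda_{i+1}\le\frac{\lambda_i}4,\qquad
\sum_A|\alpha_A|\mathbf 1_A\le C_0,\qquad
\sum_A|\alpha_A|\le C_0Nb|E_i|.
\]

\emph{Step 3: sparsification.} Round each $\alpha_A$ independently and without bias to one of the two neighboring multiples $\tilde\alpha_A$ of $1/b$. Put $\tilde v:=\sum_A\tilde\alpha_A\mathbf 1_A$. At a fixed point $x$, the error $\tilde v(x)-v(x)$ is a sum of independent centered variables bounded by $1/b$. Their total variance is at most $\sum_A|\alpha_A|\mathbf 1_A(x)/b\le C_0/b$. Bernstein's tail inequality yields
\[
\mathbb P\big(|\tilde v(x)-v(x)|>\lambda_i/8\big)\le2e^{-cb}.
\]
The integer $q:=b\sum_A|\tilde\alpha_A|$ has mean at most $C_0Nb^2|E_i|$. By Markov's inequality and a union bound over the $m=b^J$ sample points, there is a rounding with the following properties:
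\begin{itemize}
\item $q\le4C_0Nb^2|E_i|$;
\item $|\tilde v-v|\le\lambda_i/8$ at all sample points and on at least half of $E_i$.
\end{itemize}
The set $S:=\{|\tilde v|>\lambda_i/2\}$ contains that half of $E_i$. So $q\ge1$ and $|S|\ge q/(8C_0Nb^2)=qb^2/(8C_0m)$. Thus $S$ is one of the sets \eqref{eq:S} and contains a sample point $z_j$. There,
\[
|u(z_j)|\ge\frac{\lambda_i}2-\frac{\lambda_i}8-\frac{\lambda_i}4\ge c_0.\qedhere
\]
\end{proof}

\begin{proposition}[Norming inequality]\label{prop:norming}
For every $L$, with probability at least $1-e^{-b}$, all integers $T\in[0,kJ]$ and all $(T,L)$-resolved functions $u$ satisfy
\[
\|u\|\le C\big(\max_j|u(z_j)|+b^{-T}\big).
\]
\end{proposition}

\begin{proof}
Take $C_0$ from Proposition~\ref{prop:self} and $c_0$ from Lemma~\ref{lem:sampling}. We may assume that $C_0/b\le c_0/4$. Either $\|u\|\le4C_0b^{-T}/c_0$, or $\dist(u,C_0\cR(u))\le c_0\|u\|/2$ and the lemma applies.
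\end{proof}

\subsection{Main Recovery Bound}

\begin{theorem}[Recovery in unknown coordinates]\label{thm:main}
Let $\cQ$ be as in Definition~\ref{def:class}, let $\gamma_\infty,\gamma_1$ be given by \eqref{eq:gamma}, and let $\varepsilon>0$. There are $c,C,m_0>0$, depending only on $d,k,s,M,R,\varepsilon$, with the following property. If $m\ge m_0$ and $Z_1,\dots,Z_m$ are independent with the Chebyshev distribution, then with probability at least $1-\exp(-m^c)$, all $f,f'\in\cQ$ satisfy
\begin{align}
\|f-f'\|&\le C\big(\rho+m^{-\gamma_\infty+\varepsilon}\big),\label{eq:sup}\\
\|f-f'\|_{L^1(\nu)}&\le Cm^{\varepsilon}\big(\rho+m^{-\gamma_1}\big),\label{eq:L1}
\end{align}
where $\rho:=\max_j|f(Z_j)-f'(Z_j)|$.
\end{theorem}

\begin{proof}
It suffices to prove the bounds with $2m$ points, which we split into two independent samples of size $m$. We lift the points to uniform points on $\T^d$ and put $u:=(f-f')\circ\mathsf c$. The lower bound on the Chebyshev density gives $\|f-f'\|_{L^1(\nu)}\le C\|u\|_{L^1(\T^d)}$. The set of designs satisfying the two inequalities is closed, so we may estimate its probability by conditioning on the first sample.

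Assume that the first sample satisfies Proposition~\ref{prop:norming}, with $L$ large enough for the two applications below. Put $J':=J-3d-4$, so that the right-hand side of \eqref{eq:res} is $b^{J'+d}$. Note that $\gamma_\infty\le\gamma_1\le\min\{k,s/d\}$. For $T\le\gamma_1J'$ and every level $l<T/k$,
\begin{equation}\label{eq:iso}
h^{-d}\le b^{d(T+1)/s}\le b^{J'+d}.
\end{equation}

\emph{Step 1: the uniform norm.} Let $T:=\lfloor\gamma_\infty J'\rfloor$. The number
\[
\log_b\big(b^lh^{-(d-1)}\big)=l+\frac{d-1}s\big(T-(k-1)l+1\big)
\]
is affine in $l$. At $l=0$ it is at most $J'+d$ by \eqref{eq:iso}. At $l=T/k$ it equals $T\frac{s+d-1}{ks}+\frac{d-1}s\le J'+d$. Hence all levels $l<T/k$ are resolved at $T$. Lemma~\ref{lem:blocks} and Proposition~\ref{prop:norming} give
\[
\|u\|\le C(\rho+b^{-T})\le C\big(\rho+b^{1+k(3d+4)}m^{-\gamma_\infty}\big).
\]
This is \eqref{eq:sup} if $J$ is large enough.

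\emph{Step 2: entropy of the functions that fit the first sample.} Let $0\le T\le T_1:=\lfloor\gamma_1J'\rfloor$. Let $\mathcal U_T$ be the set of all $u=(f-f')\circ\mathsf c$ with $|u|\le b^{-T}$ on the first sample. For each of them, fix a decomposition from Lemma~\ref{lem:blocks}, and call the sum of its pieces with unresolved levels its \emph{unresolved part}.

The blocks of a given index and level $l$ lie in a bounded subset of a space of dimension at most $Cb^{l+d}$. They can be covered to accuracy $b^{-T}$ by $\exp(Cb^{l+d}\log b)$ balls. A bounded subset of $C^s(\T^d;\R^d)$ can be covered to uniform accuracy $h^s$ by $\exp(Ch^{-d})$ balls \cite{KT}. In view of \eqref{eq:bern}, the unresolved parts can be partitioned into at most $e^{H_T}$ classes of diameter at most $Cb^{-T}$, where
\begin{equation}\label{eq:H}
H_T:=Cb^{d+1}\max_{l\text{ unresolved at }T}\max\{b^l,h^{-d}\}.
\end{equation}

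If the unresolved parts of $u,u'\in\mathcal U_T$ lie in the same class, then $u-u'$ is $(T,L)$-resolved and is at most $2b^{-T}$ in modulus on the first sample. By Proposition~\ref{prop:norming}, $\|u-u'\|\le C_1b^{-T}$ for a constant $C_1\ge1$. So $\mathcal U_T$ has a $C_1b^{-T}$-net $\mathcal N_T$ with at most $e^{H_T}$ elements, and this net depends only on the first sample. If no level is unresolved at $T$, the same argument with $u'=0$ gives $\|u\|\le C_1b^{-T}$ on $\mathcal U_T$. This includes the case $T=0$.

\emph{Step 3: the second sample.} With conditional probability at least $1-(T_1+1)e^{-b}$, the second sample meets every set
\[
\{|v|>2C_1b^{-T}\},\qquad v\in\mathcal N_T,\ T\le T_1,
\]
whose measure is at least $(H_T+b)/m$. Here $T$ runs through the values that have an unresolved level. Assume this event.

Let $\rho\le b^{-T}$, and choose $v\in\mathcal N_T$ within $C_1b^{-T}$ of $u$. The set $\{|v|>2C_1b^{-T}\}$ contains $E_T:=\{|u|>3C_1b^{-T}\}$. It contains no sample point, since $|u|>b^{-T}$ on it. Hence
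\begin{equation}\label{eq:ET}
|E_T|\le(H_T+b)/m\le CH_T/m.
\end{equation}
If no level is unresolved at $T$, then $E_T$ is empty.

\emph{Step 4: the exponent.} Let $l$ be unresolved at $T\le T_1$, and put
\[
\alpha:=\frac l{J'},\qquad \beta:=\frac{T-(k-1)l}{sJ'}.
\]
The inequalities $kl<T\le sJ'/d$ give $\alpha\le s\beta$ and $\beta\le1/d$. By \eqref{eq:iso}, it is the second term in \eqref{eq:res} that is too large, which gives $\alpha+(d-1)\beta\ge1$. So $(\alpha,\beta)$ lies in the triangle with vertices
\[
\Big(\frac1d,\frac1d\Big),\qquad\Big(\frac s{s+d-1},\frac1{s+d-1}\Big),\qquad\Big(\frac sd,\frac1d\Big).
\]
Furthermore,
\[
m^{-1}b^{-T}\max\{b^l,h^{-d}\}\le b^{\,d-J'\phi(\alpha,\beta)},\qquad
\phi(\alpha,\beta):=s\beta+(k-1)\alpha+1-\max\{\alpha,d\beta\}.
\]
The function $\phi$ is concave. Its values at the three vertices are
\[
\frac{s+k-1}d,\qquad\frac{ks+\min\{s,d\}-1}{s+d-1},\qquad\frac{ks}d+1-\max\Big\{\frac sd,1\Big\}.
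\]
The first is at least $s/d$. If $s\ge d$, the other two are at least $\frac{ks+d-1}{s+d-1}=1+\frac{(k-1)s}{s+d-1}$. If $s<d$, they are at least $s/d$; for the second this follows from $d(2s-1)-s(s+d-1)=(s-1)(d-s)\ge0$. Thus $\phi\ge\gamma_1$ on the triangle. With \eqref{eq:H} and \eqref{eq:ET}, we obtain
\[
b^{-T}|E_T|\le Cb^{2d+1-\gamma_1J'}\qquad\text{whenever }T\le T_1,\ \rho\le b^{-T}.
\]

If $\rho>1$, then \eqref{eq:L1} is trivial. Otherwise let $T^*$ be the largest $T\le T_1$ with $\rho\le b^{-T}$. Since $E_0$ is empty,
\[
\|u\|_{L^1}\le3C_1b^{-T^*}+3C_1\sum_{T=1}^{T^*}b^{1-T}|E_T|
\le Cb\rho+Cb^{2d+2+k(3d+4)}m^{-\gamma_1}.
\]
For large $J$ this is \eqref{eq:L1}. The total failure probability is at most $(kJ+2)\exp(-m^{1/J})$.
\end{proof}

\begin{remark}[Smooth transports and inexact training]\label{rem:smooth}
Suppose that the transports are smooth, with a given bound $M=M_s$ for each $s$. Taking $s$ large in \eqref{eq:sup} gives the rate $m^{-k+\varepsilon}$. Also, the theorem holds for all pairs in $\cQ$ at once. It therefore applies to the output of any training procedure that stays in $\cQ$, and $\rho$ is then the observable training residual.
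\end{remark}

\section{PAC Learnability of Integration in Unknown Coordinates}\label{sec:lti}

Let $X_1,\dots,X_n$ be independent samples from a probability measure $\mu$ on $\Omega$, independent of the points $Z_j$. We say that $f$ \emph{fits} if $\max_j|f(Z_j)-\qoi(Z_j)|\le m^{-k}$. In this section $\varepsilon>0$ and $\delta\in(0,1)$ are arbitrary, and $c,C,m_0$ depend only on $d,k,s,M,R,\varepsilon$.

\subsection{Arbitrary Targets}

Fix a sequence that is dense in $\cQ$ for the supremum norm, and let $\hat f$ be its first element that fits.

\begin{theorem}[PAC bound for arbitrary targets]\label{thm:pac}
Let $\qoi\in\cQ$ and $m\ge m_0$. For every $\mu$, with probability at least $1-\delta-\exp(-m^c)$,
\[
\Big|\int\qoi\dd\mu-\frac1n\sum_{i=1}^n\hat f(X_i)\Big|\le Cm^{-\gamma_\infty+\varepsilon}+R\sqrt{\frac{2\log(2/\delta)}n}.
\]
If $\mu$ has a density bounded by $\mathcal K$, the first term can be replaced by $C\mathcal Km^{-\gamma_1+\varepsilon}$.
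\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} with $\rho\le m^{-k}$ bounds $\int|\qoi-\hat f|\dd\mu$ in both cases. The function $\hat f$ is independent of the $X_i$ and satisfies $\|\hat f\|\le R$. Hoeffding's inequality bounds the remaining sampling error.
\end{proof}

\begin{remark}[Comparison with naive Monte Carlo]
For targets with bounded density, the exponent $\gamma_1$ exceeds the Monte Carlo exponent $1/2$ exactly when $s>d/2$. Mixed smoothness of order one is then enough for $\qoi$. In the general regime of \cite{GPR}, both the flow and $\qoi$ need isotropic smoothness above $d/2$.
\end{remark}

\subsection{Transported Sparse Grids}

We now take $R=1$ and consider the latent factor model described in the introduction:
\begin{equation}\label{eq:latent}
\Phi_*\nu=\mu\quad\text{and}\quad\|\qoi\circ\Phi\|_{C^k_{\mix}}\le1\qquad\text{for some unknown }\Phi\in\cD_s(M).
\end{equation}
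Consider the pairs $(g,\Phi')$ with $\|g\|_{C^k_{\mix}}\le1$ and $\Phi'\in\cD_s(M)$ for which $g\circ\Phi'^{-1}$ fits. Among them, let $(\hat g,\hat\Phi)$ minimize
\[
\mathcal L(g,\Phi'):=\Big|\int g\dd\nu-\frac1n\sum_{i=1}^ng\big(\Phi'^{-1}(X_i)\big)\Big|
\]
up to an additive error $m^{-k}$.

\begin{theorem}[LtI with a transport learned from function values]\label{thm:lti}
Assume \eqref{eq:latent}, and let $(\xi_j,w_j)_{j=1}^m$ be a Clenshaw--Curtis sparse grid rule with $m\ge m_0$ nodes. With probability at least $1-\delta-\exp(-m^c)$,
\[
\Big|\int\qoi\dd\mu-\sum_{j=1}^mw_j\qoi\big(\hat\Phi(\xi_j)\big)\Big|\le Cm^{-\gamma_\infty+\varepsilon}+2\sqrt{\frac{2\log(2/\delta)}n}.
\]
Training and quadrature together use $2m$ values of $\qoi$.
\end{theorem}

\begin{proof}
Put $\eta:=\|\qoi-\hat g\circ\hat\Phi^{-1}\|$ and $\Delta:=|\int\qoi\dd\mu-\frac1n\sum_i\qoi(X_i)|$. The true pair $(\qoi\circ\Phi,\Phi)$ fits and has loss $\Delta$. Hence $\mathcal L(\hat g,\hat\Phi)\le\Delta+m^{-k}$, and
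\[
\Big|\int\hat g\dd\nu-\int\qoi\dd\mu\Big|\le2\Delta+\eta+m^{-k}.
\]
Since $\|\qoi\circ\hat\Phi-\hat g\|=\eta$, the bounds \eqref{eq:sg} give
\[
\Big|\sum_jw_j\qoi(\hat\Phi(\xi_j))-\int\hat g\dd\nu\Big|\le C(\log m)^{d-1}\eta+Cm^{-k}(\log m)^{(d-1)(k+1)}.
\]
Apply \eqref{eq:sup} with $\varepsilon/2$ to bound $\eta$, and Hoeffding's inequality to bound $\Delta$.
\end{proof}

The map $\hat\Phi$ is adapted to the given $\qoi$. We do not assert that it is close to $\Phi$ or that it is a good generative model for $\mu$. It need not preserve mixed smoothness of other functions, so the result is consistent with the rigidity theorem of \cite{GPR}.

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Exponents}

A deterministic method may process its $m$ function values in any way. It is \emph{nonadaptive} if its evaluation points are fixed in advance. Fixing one good design in Theorem~\ref{thm:main} gives such a method, with exponents arbitrarily close to $\gamma_\infty$ and $\gamma_1$.

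\begin{theorem}[Optimality]\label{thm:lower}
Consider deterministic methods that use $m$ function values, and assume that they are nonadaptive if $R=1$. Their worst-case error on $\cQ$ is at least $cm^{-\gamma_\infty}$ for uniform recovery and at least $cm^{-\gamma_1}$ for integration against $\nu$. For $R=1$ and adaptive methods, both errors are at least $cm^{-\min\{k,s/d\}}$.
\end{theorem}

\begin{proof}
We may assume that $m$ is large. In each case we find two members of $\cQ$ that the method cannot distinguish. If $\Psi-\id$ is supported in $[\frac18,\frac78]^d$ and has sufficiently small $C^s$-norm, then $\Psi^{-1}\in\cD_s(2)$.

\emph{Step 1: two classical constructions} \cite{Bakhvalov}. Run the method on $f=0$. A sum of nonnegative bumps in the variable $x_1$, of width of order $1/m$ and height $cm^{-k}$, can avoid the first coordinates of all nodes and have integral at least $cm^{-k}$. It lies in $\cQ$ with $\Phi=\id$.

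Next run the method on $f(x)=x_1$. A sum $\psi$ of nonnegative bumps on $m$ node-free cubes of side $cm^{-1/d}$ in $[\frac18,\frac78]^d$ can have small $C^s$-norm and integral at least $cm^{-s/d}$. Then $f+\psi=f\circ(\id+\psi e_1)\in\cQ$. This proves the bounds $cm^{-k}$ and $cm^{-s/d}$ for all deterministic methods and both problems.

\emph{Step 2: a tube.} Let $m$ nodes be given. Put $h:=m^{-1/(s+d-1)}$ and $\varrho:=c_1h^s$, with $c_1>0$ small. By the pigeonhole principle, there is a cube $Q\subset[\frac14,\frac34]^{d-1}$ of side $h$ such that the tube $[0,1]\times Q$ contains at most $Cmh^{d-1}=Cc_1/\varrho$ nodes.

Divide the first axis into intervals of length $\varrho$. Call such an interval \emph{free} if it lies in $[\frac38,\frac58]$ and neither it nor its two neighbors contains the first coordinate of a node in the tube. For small $c_1$, at least $1/(8\varrho)$ intervals are free. Let $\omega$ be the sum of copies of a fixed nonnegative smooth bump, scaled to be supported inside each free interval. Then $\int\omega\ge c$, and
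\[
g(y):=c\,\varrho^{k-1}\int_0^{y_1}\omega(t)\dd t
\]
lies in the unit ball of $C^k_{\mix}$ for small $c$.

Choose a smooth $\zeta\colon\Omega\to[0,1]$ supported in $[\frac18,\frac78]\times Q$, with $\|\zeta\|_{C^s}\le Ch^{-s}$. We require $\zeta=1$ on $[\frac14,\frac34]\times Q'$, where $Q'$ is the concentric cube of side $h/2$. Then $\Psi:=\id+\varrho\zeta e_1$ satisfies $\|\Psi-\id\|_{C^s}\le Cc_1$, so $g$ and $g\circ\Psi$ both lie in $\cQ$. Their difference is
\[
u(x)=c\,\varrho^{k-1}\int_{x_1}^{x_1+\varrho\zeta(x)}\omega(t)\dd t\ge0,
\]
and it vanishes at every node. For $x'\in Q'$ we have $\int_{1/4}^{3/4}u(x_1,x')\dd x_1=c\varrho^k\int\omega$. Therefore
\[
\|u\|\ge c\varrho^k\ge c\,m^{-\frac{ks}{s+d-1}},\qquad
\int u\dd\nu\ge c\varrho^kh^{d-1}\ge c\,m^{-\frac{ks+d-1}{s+d-1}}.
\]
Together with Step~1, this settles nonadaptive methods. If $R\ge2$, then $u$ itself lies in $\cQ$. We then apply the construction to the nodes that an adaptive method uses for $f=0$.
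\end{proof}

\subsection{Linear Rules and Transports Learned from Samples Alone}

Let $\cQ_0$ be the set of functions $g\circ\Phi^{-1}$ with $\|g\|_{C^k_{\mix}}\le1$ and with $\Phi\in\cD_s(M)$ smooth and volume-preserving. Each of them satisfies \eqref{eq:latent} for the same target $\mu=\nu$. For arbitrary nodes $x_j\in\Omega$ and real weights $v_j$, put
\[
\mathcal E(f):=\int f\dd\nu-\sum_{j=1}^mv_jf(x_j).
\]

\begin{theorem}[Linear rules]\label{thm:linear}
There is $M_0=M_0(d,s)$ such that, for $M\ge M_0$, every linear rule satisfies
\[
\sup_{f\in\cQ_0}|\mathcal E(f)|\ge c\,m^{-k/d-1/2}.
\]
If the nodes and weights are random, with a law that does not depend on $f$, then
\[
\sup_{f\in\cQ_0}\mathbb E|\mathcal E(f)|\ge c\,m^{-k/d-1}.
\]
The second bound applies to every LtI rule whose transport is trained on samples of $\mu$ alone, for any architecture, source rule and sample size.
\end{theorem}

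\begin{proof}
We use Barron's Fourier representation \cite{Barron} and volume-preserving twists as in \cite{HP}. Let $x_0$ be the center of $\Omega$. Let $\chi$ be a smooth cutoff, radial about $x_0$, that equals one for $|x-x_0|\le\frac18$ and vanishes for $|x-x_0|\ge\frac14$.

For $\xi\in\R^d$, choose a skew-symmetric matrix $A$ of norm at most $\pi$ with $|\xi|e^Ae_1=\xi$. Fix a smooth $\theta$ that equals one on $[0,\frac14]$ and zero on $[\frac38,\infty)$, and put
\[
\Phi(y):=x_0+e^{\theta(|y-x_0|)A}(y-x_0).
\]
This map rotates every sphere about $x_0$ rigidly. It preserves volume and lies in $\cD_s(M_0)$. The function $f_{\xi,\alpha}(x):=\chi(x)\cos(2\pi\xi\cdot x+\alpha)$ satisfies
\[
f_{\xi,\alpha}(\Phi(y))=\chi(y)\cos(2\pi|\xi|y_1+\alpha')
\]
for some $\alpha'$. Hence $c(1+|\xi|)^{-k}f_{\xi,\alpha}\in\cQ_0$.

If $f$ is real, smooth and supported in $\{\chi=1\}$, Fourier inversion gives $f=\int|\hat f(\xi)|f_{\xi,\arg\hat f(\xi)}\dd\xi$. Consequently,
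\begin{equation}\label{eq:barron}
\mathbb E|\mathcal E(f)|\le C\sup_{f'\in\cQ_0}\mathbb E|\mathcal E(f')|\ \int|\hat f(\xi)|(1+|\xi|)^k\dd\xi.
\end{equation}

Place $2m$ disjoint cubes of side $r=cm^{-1/d}$ in $\{\chi=1\}$. Let $f$ be the sum of scaled copies of a fixed nonnegative bump on $q$ of them. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\int|\hat f|(1+|\xi|)^k\dd\xi\le Cr^{-k-d/2}\big\|(1+r|\xi|)^{k+d}\hat f\big\|_{L^2}\le Cr^{-k}\sqrt q.
\]
For a deterministic rule, choose $q=m$ cubes without nodes, so that $\mathcal E(f)\ge c$. For a random rule, choose one cube that is free of nodes with probability at least $1/2$, so that $\mathbb E|\mathcal E(f)|\ge c/m$. Both bounds now follow from \eqref{eq:barron}.
\end{proof}

\begin{remark}[Invertibility cannot be dropped]
Replace $\Phi^{-1}$ by the quadratic map $\Psi(x)=(|x-x_0|^2/d,0,\dots,0)$, with unknown $x_0\in\Omega$. Take $g(y)=cr^{2k}\psi(dy_1/r^2)$, where $\psi\ge0$ is smooth, $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Then $\|g\|_{C^k_{\mix}}\le1$, and $g\circ\Psi$ is a bump of radius $r$ and height $cr^{2k}$. With $r=cm^{-1/d}$ it can avoid any $m$ nodes. So every deterministic method has uniform error at least $cm^{-2k/d}$, although the inner map has only $d$ parameters. Theorem~\ref{thm:main} therefore cannot be deduced from metric entropy alone.
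\end{remark}

\section{Discussion and Outlook}\label{sec:outlook}

Mixed smoothness is not invariant under changes of coordinates, but its optimal sampling exponent survives an unknown smooth diffeomorphism of the cube. The curse of dimensionality in the exponent comes from insisting on linear rules. For LtI this means that samples of the target cannot locate good coordinates, while values of the quantity of interest can.

Several questions remain open. For $R=1$ and finite $s$, the optimal integration exponent of adaptive deterministic methods lies between $\gamma_1$ and $\min\{k,s/d\}$, and we have not determined it. The number of terms produced by Lemma~\ref{lem:pet} grows very quickly with $J$, so replacing $m^\varepsilon$ by a power of $\log m$ seems to require a different argument. It would also be valuable to have an efficient algorithm for the fit, and an extension to the Gaussian source used in \cite{EGKK}.

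\appendix
\section{Lifting Transports to the Torus}\label{app:lift}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $\Phi=\id+\chi_d\odot v$, and put $a_i^-:=1+(1-x_i)v_i$ and $a_i^+:=1-x_iv_i$. These functions are bounded in $C^s$, and
\[
\Phi_i=x_ia_i^-,\qquad1-\Phi_i=(1-x_i)a_i^+.
\]
The inverse of $\Phi$ is $M$-Lipschitz and preserves faces. So $x_i\le M\Phi_i(x)$ and $1-x_i\le M(1-\Phi_i(x))$, which gives $a_i^\pm\ge1/M$.

Evaluate $a_i^\pm$ at $x=\mathsf c(z)$, and define
\[
\zeta_i(z):=\sqrt{a_i^+}\cos\pi z_i+\mathrm i\sqrt{a_i^-}\sin\pi z_i.
\]
Then $|\zeta_i|^2=(1-\Phi_i)+\Phi_i=1$. The function $e^{-\mathrm i\pi z_i}\zeta_i(z)$ is $\Z^d$-periodic and bounded in $C^s$, and its real part is at least $M^{-1/2}$. With the principal argument, set
\[
\tilde\Phi_i(z):=z_i+\pi^{-1}\arg\big(e^{-\mathrm i\pi z_i}\zeta_i(z)\big).
\]
Thus $\tilde\Phi-\id$ is periodic and bounded in $C^s$, and $e^{\mathrm i\pi\tilde\Phi_i}=\zeta_i$. It follows that
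\[
\mathsf c\circ\tilde\Phi=\Phi\circ\mathsf c,\qquad\sin2\pi\tilde\Phi_i=\sqrt{a_i^+a_i^-}\,\sin2\pi z_i.
\]
Differentiating the first identity and using the second gives
\[
\det D\tilde\Phi\cdot\prod_i\sqrt{a_i^+a_i^-}=(\det D\Phi)\circ\mathsf c
\]
on a dense set, and hence everywhere. Since $|\det D\Phi|\ge M^{-d}$, the determinant of $D\tilde\Phi$ is bounded away from zero. A proper local diffeomorphism of $\R^d$ is a diffeomorphism, so $\tilde\Phi\in\cG(C)$.

Finally, $g\circ\Phi^{-1}\circ\mathsf c=(g\circ\mathsf c)\circ\tilde\Phi^{-1}$. The map $\mathsf c$ is smooth and diagonal, so the chain rule in each variable gives $\|g\circ\mathsf c\|_{C^k_{\mix}}\le C$.
\end{proof}

\end{document}
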